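# Dictionary-Based Demixing without Incoherence: Exact Recovery at Nearly Linear Sparsity in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the exact recovery of a component that is sparse in a known dictionary, observed alone or on top of a low-rank matrix, when the atoms may be arbitrarily correlated. We show that on random supports, incoherence can be replaced by linear independence. For every $\varepsilon>0$ there are $c>0$ and a polynomial-time algorithm that, for *every* full-spark $n\times N$ dictionary with $N\le n^{1+c}$, recovers with high probability *all* vectors supported on a random set of about $n^{1-\varepsilon}$ atoms. No method can exceed $n$ atoms. More generally, every rational linear code of length $N$ that corrects random erasures at rate $N^{-c}$ can be efficiently decoded from randomly located errors at rate $N^{-\varepsilon}$. The proof rests on a structure theorem: after a change of basis, the correlations among small sets of atoms are confined to a graph of small degree. We deduce incoherence-free guarantees for low-rank plus dictionary-sparse demixing, for both thin and fat dictionaries.

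**Index Terms**—Low-rank, Robust PCA, sparse representation, coherent dictionaries, error correction, target localization.

## I. Introduction

Many datasets consist of a simple background together with a few objects whose appearance is known in advance. In a hyperspectral image, the background spectra lie near a low-dimensional subspace, while a target contributes a few signatures from a library. This leads to the model
$$\mathbf M=\mathbf L+\mathbf D\mathbf S, \tag{1}$$
where $\mathbf L\in\mathbb R^{n\times m}$ has rank $r$, the dictionary $\mathbf D\in\mathbb R^{n\times d}$ is known, and $\mathbf S$ is sparse. The dictionary is *thin* if $d\le n$ and *fat* otherwise.

Rambhatla, Li, Ren and Haupt [1] analyzed convex programs for (1). Under incoherence conditions, their guarantees allow $O(m/r)$ non-zero entries or columns in $\mathbf S$, and they leave random models for future work. They also stress that real spectral signatures are highly correlated, which is the situation that incoherence excludes.

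We ask whether incoherence is needed for efficient recovery at all. The difficulty is already present for one column and no background, where the task is to find a sparse $x$ from
$$y=\mathbf Hx,\qquad \mathbf H\in\mathbb R^{n\times N}. \tag{2}$$
We first solve (2) and then reduce (1) to it.

### A. Background

The case $\mathbf D=\mathbf I$ of (1) is Robust PCA [2], [3], or Outlier Pursuit [4] when $\mathbf S$ is column-sparse. Fat dictionaries were studied in [5]. All of these analyses assume incoherence.

Problem (2) is NP-hard in the worst case [6], and tractable under the restricted isometry property [7]. On random supports, $\ell_1$ minimization reaches nearly linear sparsity for incoherent tight frames with random signs [8], [9]. It reaches linear sparsity, with arbitrary values, for randomly subsampled flat unitary matrices [10]. Coherent dictionaries have been treated when their correlations have a prescribed form, such as narrow bands [11] or few outlying eigenvalues [12].

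Much less is known for an arbitrary $\mathbf H$. The closest results are the following.

- Chandrasekaran, Meka and Stavropoulos [13] obtain small *prediction error* for any design and a random support of size $k$, using about $k^4$ rows. They also show that preconditioners of their type must set aside $\Omega(k^2)$ coordinates. They allow noise and any aspect ratio, but do not recover $x$.
- Diakonikolas, Park and Tzamos [14] exactly recover an $r$-dimensional linear regression from $\tilde O(r^3)$ samples with a constant fraction of randomly located errors. This concerns codes whose rate tends to zero polynomially.
- For a full-spark $n\times 2n$ dictionary, one can guess $n$ columns that contain the support [15]. This takes polynomial time only for $k=O(\log n)$.

There is a natural obstacle at $k\approx\sqrt n$. Suppose the atoms form $n$ nearly parallel pairs. A larger random support contains both atoms of some pair. Their coefficients can cancel and leave a vector that resembles no atom.

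### B. Our Contributions

**Arbitrary dictionaries**: We solve (2) exactly, in polynomial time, at sparsity $n^{1-\varepsilon}$ for every full-spark dictionary with $N\le n^{1+c}$. Only the support is random. The values may be chosen adversarially after the support is drawn, and the dictionary may be exponentially ill-conditioned.

**Local incoherence**: We show that after a change of basis, two small sets of atoms span nearly orthogonal subspaces unless they touch in a certain graph. For a full-spark dictionary with bounded $N/n$, this graph has bounded degree. A localized pattern of correlations, which is a hypothesis in [11], is therefore always available.

**Thin and fat demixing**: For thin dictionaries we recover $(\mathbf L,\mathbf S)$ with about $m^{1-\varepsilon}$ non-zeros in each row of $\mathbf S$, at ranks up to $(1-o(1))m$. This covers entry-wise and column-wise sparsity. For fat dictionaries we allow rank proportional to $n$ and about $n^{1-\varepsilon}$ atoms per target column, provided enough columns contain no target.

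**Techniques and their sources**: Our change of basis is a variant of Forster's transform and operator scaling [16], [17]. The use of symmetrization and contraction to control $\ell_1$ mass on a random set follows Talagrand [18]; see also [10]. Enlarging the dictionary appears in [12], reweighted $\ell_1$ minimization in [19], and alternating estimation with approximate projection in [20]. Our local test is a minimum-distance rule in the spirit of [21]. The background step in the fat case is the method of Hardt and Moitra [22], combined with an observation of Odlyzko [23]. The new ingredients are the structure theorem, a local null space property, and a decoder that tolerates its own false selections.

Section II sets up the problem and Section III states the results. Section IV proves them using lemmata established in the Appendix. Section V discusses limitations.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $[N]=\{1,\dots,N\}$. The vector $x_F$ equals $x$ on $F$ and zero elsewhere. The matrix $\mathbf H_F$ consists of the columns indexed by $F$.

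## II. Preliminaries

### A. Support Model and Computation

A *$p$-random set* contains each index independently with probability $p$. All matrices and coefficient vectors are rational. Polynomial time refers to the bit length of the input.

### B. Conditions on the Dictionary

A set $F\subseteq[N]$ is *independent* if $\mathbf H_F$ has full column rank.

**Definition D.1.** The matrix $\mathbf H$ satisfies the *erasure condition* $\mathrm{EC}(q)$ if a $q$-random set is independent with probability at least $1/2$.

Equivalently, the code $\ker\mathbf H$ corrects random erasures at rate $q$ with probability at least $1/2$. The condition involves no angles or singular values, and it weakens as $q$ decreases. A matrix has *full spark* if every $n$ columns are independent. By Markov's inequality, full spark implies $\mathrm{EC}(n/2N)$.

### C. Relevant Subspaces

Let $\mathcal V_F$ be the column space of $\mathbf H_F$, and let $\mathbf P_F$ be the orthogonal projector onto it. We write $\mathcal U$ and $\mathcal R$ for the column and row spaces of $\mathbf L$.

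**Definition D.2.** The matrix $\mathbf H$ is *$\nu$-balanced* if $\mathbb E\,\mathbf P_R\preceq\frac12\mathbf I$ for a $\nu$-random set $R$.

### D. Local Incoherence

Given a graph $\Gamma$ on $[N]$, let $\mathcal B(i,\ell)$ be the closed ball of radius $\ell$ about $i$. Two sets *touch*, written $F\sim F'$, if they intersect or are joined by an edge. The *components* of a set are the connected components of the subgraph it induces. Distinct components do not touch.

**Definition D.3.** The graph $\Gamma$ is an *$(s,\eta)$-coherence graph* for $\mathbf H$ if $\|\mathbf P_F\mathbf P_{F'}\|\le\eta$ whenever $F$ and $F'$ have size at most $s$ and do not touch.

## III. Main Results

### A. Exact Recovery for Arbitrary Dictionaries

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $\gamma\ge1$ there are $c>0$, integers $t$ and $N_0$, and a randomized polynomial-time algorithm with the following property. Let $\mathbf H$ have $N\ge N_0$ columns and satisfy $\mathrm{EC}(N^{-c})$. Let $T$ be $p$-random with $p\le N^{-\varepsilon}$. With probability at least $1-N^{-\varepsilon/2}$, the algorithm recovers $x$ from $(\mathbf H,\mathbf Hx)$ simultaneously for all $x$ supported in $T$.*

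*If also every $2t$ columns are independent, the probability is at least $1-N^{-\gamma}$. The degree of the running time does not depend on $\varepsilon$ or $\gamma$.*

If $T$ is dependent, two vectors supported in $T$ have the same image. So $\mathrm{EC}(p)$ is necessary for any method, whatever its running time. Theorem 1 says that the same condition, at a higher erasure rate, suffices for an efficient method.

A full-spark dictionary with $n\le N\le n^{1+c/2}$ satisfies both hypotheses for large $n$. Taking $p=N^{-\varepsilon}$ gives supports of expected size at least $n^{1-\varepsilon}$.

The structural fact behind Theorem 1 is the following.

**Theorem 2.** *For every integer $s\ge1$ and $\eta\in(0,\frac12]$ there is $C=C(s,\eta)$ with the following property. Let $\mathbf H$ satisfy $\mathrm{EC}(q)$, and put $\nu=q/128$. There is an invertible $\mathbf A$ such that $\mathbf{AH}$ is $\nu$-balanced and has an $(s,\eta)$-coherence graph of maximum degree at most $\nu^{-C}$. Both can be computed, with probability at least $1-2^{-N}$, in time polynomial in the input length and $\nu^{-C}$.*

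### B. Exact Demixing for Thin Dictionaries

**Theorem 3.** *Let $\varepsilon,\gamma,c,t,N_0$ be as in Theorem 1, and let $m\ge N_0$. In (1), suppose that:*

1. *$\mathbf D$ has full column rank, and its column space meets $\mathcal U$ only in $0$;*
2. *deleting any $2t$ columns preserves the rank of $\mathbf L$, and deleting an $m^{-c}$-random set of columns preserves it with probability at least $1/2$.*

*Let each row of $\mathbf S$ be supported in a $p$-random set, $p\le m^{-\varepsilon}$, with arbitrary values. Then $(\mathbf L,\mathbf S)$ is recovered from $(\mathbf M,\mathbf D)$ in polynomial time with probability at least $1-dm^{-\gamma}$. If all rows share one random set, the probability is at least $1-m^{-\gamma}$.*

Condition 1 holds generically when $r+d\le n$. For large $m$, Condition 2 holds whenever every $r$ columns of $\mathbf L$ are independent and $r\le m-2m^{1-c}$. The atoms may be arbitrarily close to each other and to $\mathcal U$.

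At $r=m/2$, the bound of [1], which concerns fixed supports, allows $O(1)$ non-zeros. Theorem 3 allows about $dm^{1-\varepsilon}$ randomly placed non-zeros.

### C. Exact Demixing for Fat Dictionaries

**Theorem 4.** *For every $\varepsilon\in(0,\frac12)$, $\delta\in(0,1)$ and $\gamma\ge1$ there is $c'>0$ such that the following holds for large $n$. Let $n\le d\le n^{1+c'}$ and $n\le m\le n^\gamma$. In (1), suppose that:*

1. *every $r$ columns of $\mathbf L$ are independent;*
2. *every $n-r$ columns of $\mathbf D$ are independent modulo $\mathcal U$;*
3. *$\mathbf S$ vanishes on a fixed unknown set of at least $(r/n+\delta)m$ columns;*
4. *the other entries of $\mathbf S$ are independent, each non-zero with probability $p\in[n^{-1+\varepsilon},n^{-\varepsilon}]$, with otherwise arbitrary distributions.*

*Then $(\mathbf L,\mathbf S)$ is recovered in polynomial time with probability at least $1-1/n$.*

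*Remark:* In target localization, Condition 3 says that some pixels contain no target. Their positions need not be known.

## IV. Proof of Main Results

### A. Proof of Theorem 2

We first balance the dictionary.

**Lemma 5.** *Under $\mathrm{EC}(q)$, one can compute in polynomial time, with probability at least $1-2^{-N}$, an invertible rational $\mathbf A$ such that $\mathbf{AH}$ is $(q/128)$-balanced.*

Replace $\mathbf H$ by $\mathbf{AH}$. Balance turns a bound on combinatorial overlap into a frame bound.

**Lemma 6.** *Let $\mathbf H$ be $\nu$-balanced. Let $\mathcal F$ be a family of sets of size at most $j$, with repetitions allowed, in which each index occurs at most $h$ times. Then*
$$\sum_{F\in\mathcal F}\mathbf P_F\preceq 2jh\nu^{-j}\,\mathbf I .$$

Since $\|\mathbf P_F\mathbf P_Q\|^2\le\operatorname{tr}(\mathbf P_F\mathbf P_Q)$, it follows for any set $Q$ and any $\kappa>0$ that
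$$\#\{F\in\mathcal F:\|\mathbf P_F\mathbf P_Q\|>\kappa\}\le 2|Q|jh\nu^{-j}/\kappa^2. \tag{3}$$

Put $\eta'=\eta/(2s)$, and call $F,F'$ *correlated* if $\|\mathbf P_F\mathbf P_{F'}\|>\eta'$. Let $\mathcal F_1$ consist of the singletons. For $2\le j\le2s$, let $\mathcal F_j$ consist of all unions of disjoint correlated sets $F\in\mathcal F_k$ and $F'\in\mathcal F_{j-k}$, $1\le k<j$.

Let $h_j$ be the largest number of members of $\mathcal F_j$ containing one index. Then $h_1=1$, and (3) gives
$$h_j\le\sum_{k=1}^{j-1}h_k\cdot 2k(j-k)h_{j-k}\nu^{-(j-k)}/\eta'^2 .$$
As $\nu\le1/128$, induction bounds every $h_j$ by a power of $1/\nu$ depending only on $s$ and $\eta$. Join two indices if they lie in a common member of some $\mathcal F_j$. This graph has the required degree and can be built in the required time.

Now let $F$ and $F'$ have size at most $s$ and not touch. Partition $F$ into singletons, and merge correlated parts until no two parts are correlated. Do the same for $F'$. Every part belongs to some $\mathcal F_j$. No part of $F$ is correlated with a part of $F'$, since their union would create an edge.

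Write $u\in\mathcal V_F$ as a sum of vectors $u_k$ in the spans of the parts. Then
$$\|u\|^2\ge(1-s\eta')\sum_k\|u_k\|^2,\qquad\text{so}\qquad \sum_k\|u_k\|\le\sqrt{2s}\,\|u\|.$$
The same holds for $u'\in\mathcal V_{F'}$. Hence $|\langle u,u'\rangle|\le2s\eta'\|u\|\|u'\|=\eta\|u\|\|u'\|$. ∎

### B. Proof of Theorem 1

The decoder keeps a guess $U$ for the support. A linear program that favors $U$ gives local estimates of the signal. Near $T$, these are much more accurate than the current guess, and we use them to choose the next one. Far from $T$ the guess may be wrong, but this does no harm.

**Parameters:** By enlarging $T$, we may assume $p=N^{-\varepsilon}$. Set
$$t=\Big\lceil\frac{2(\gamma+3)}{\varepsilon}\Big\rceil,\quad s=4t^2,\quad \eta=\frac1{10^{4}t^{5}},\quad \theta=2t\eta,\quad \omega=\frac1{12t^3},$$
$$\ell_j=2t\cdot10^j\quad(0\le j\le t),\qquad \rho=20\ell_t .$$
Let $q$ be the largest power of $1/2$ not exceeding $N^{-c}$. Apply Theorem 2, replace $(\mathbf H,y)$ by $(\mathbf{AH},\mathbf Ay)$, and let $\Gamma$ be the resulting graph. Let $\mathcal Q_a$ be the family of subsets of $\mathcal B(a,\rho)$ of size at most $s$.

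By the degree bound and Lemma 6, there is $C_1=C_1(t)\ge C$ such that each of the following is at most $\nu^{-C_1}$:

- the number of subsets of size at most $s$ in any ball of radius $2\rho$;
- the norm of $\sum_{a\in[N]}\sum_{Q\in\mathcal Q_a}\mathbf P_Q$;
- the number $2tq^{-2t}$.

Choose $c=\varepsilon/(200C_1)$. For large $N$, all three are then at most
$$b:=N^{\varepsilon/100}. \tag{4}$$

**Expansions and readings:** Let $\mathcal C$ be the family of non-empty connected sets of size at most $2t$, so that $|\mathcal C|\le Nb$. For each $\alpha\in\mathcal C$, fix a rational orthogonal basis of $\mathcal V_\alpha$ with lengths in $[\frac12,1]$. Let $|v|_\alpha$ be the $\ell_1$ norm of the coordinates of $v$ in this basis. Then
$$\|v\|\le|v|_\alpha\le3t\|v\| .$$

An *expansion* is a family $f=(f_\alpha)_{\alpha\in\mathcal C}$ with $f_\alpha\in\mathcal V_\alpha$. Its *mass* is $|f|=\sum_\alpha|f_\alpha|_\alpha$. Its *reading* on a set $Q$, and its largest reading near $a$, are
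$$\mu_Q(f)=\mathbf P_Q\sum_{\alpha\sim Q}f_\alpha,\qquad e_a(f)=\max_{Q\in\mathcal Q_a}\|\mu_Q(f)\| .$$

**Algorithm 1.** Start from $U=\emptyset$ and repeat the following steps.

1. *Linear program.* Let $w_\alpha=\omega$ if $\alpha$ is a component of $U$, and $w_\alpha=1$ otherwise. Find $\hat f$ minimizing $\sum_\alpha w_\alpha|f_\alpha|_\alpha$ subject to $\sum_\alpha f_\alpha=y$.
2. *Local tests.* A *candidate* at $i\in[N]$ is a triple $(\ell,W,F)$ with
$$\ell\in\{\ell_0,\dots,\ell_t\},\quad F\subseteq W\subseteq\mathcal B(i,\ell),\quad |F|\le t,\quad |W|\le2t^2 .$$
Its vector is $v=\mathbf P_F\,\mu_W(\hat f)$, and its *score* is
$$\max\{\|\mu_Q(\hat f)-v\|:\ W\subseteq Q\subseteq\mathcal B(i,8\ell),\ |Q|\le s\}.$$
For each $i$, choose a candidate $(\ell(i),W_i,F_i)$ of least score, with vector $v_i$.
3. *Pruning.* Visit the indices in non-increasing order of $\ell(i)$. Keep $i$ if $\operatorname{dist}(i,i')>6\ell(i')$ for every $i'$ already kept. Replace $U$ by the union of the sets $F_i$ over kept $i$.

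After the last round, run Step 1 once more. For each component $K$ of $U$ with $\hat f_K\ne0$, output on $K$ the coefficients of $\hat f_K$ in the columns of $\mathbf H_K$. Output zero elsewhere. The number of rounds is fixed below.

**Properties of the support:** The randomness of $T$ enters only through the next lemma. Its second part is the local null space property.

**Lemma 7.** *With probability at least $1-2N^{-\gamma-1}$:*

- **(C1)** *every ball of radius $\rho$ contains at most $t$ elements of $T$;*
- **(C2)** *every expansion $g$ with $\sum_\alpha g_\alpha=0$ satisfies $\sum_{a\in T}e_a(g)\le\theta|g|$.*

*With probability at least $1-pb^2$, and always if every $2t$ columns are independent:*

- **(C3)** *every member of $\mathcal C$ that meets $T$ is independent.*

These events, together with the success of Theorem 2, have the probabilities claimed in Theorem 1. Assume they hold, and fix any $x$ supported in $T$.

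By (C1), each component of $T$ has at most $t$ elements. Moreover, $T$ is independent. To see this, let $\mathbf Hz=0$ with $z$ supported in $T$. Put $g_K=\mathbf Hz_K$ for the components $K$ of $T$, and $g_\alpha=0$ otherwise. Then $\mu_K(g)=g_K$, so (C2) gives $|g|\le3t\theta|g|$. Thus $g=0$, and (C3) gives $z=0$.

**Measuring progress:** Call $U$ *admissible* if every component of $T\cup U$ has at most $2t$ elements. Such a component is *active* if it meets $T$. By (C1),
$$\text{at most } t \text{ active components meet any ball of radius } 9\ell_t. \tag{5}$$
Define the error of $U$ by
$$\Delta(U)=\sum_{Z\text{ active}}\operatorname{dist}(\mathbf Hx_Z,\mathcal V_{Z\cap U}).$$

We also define a reference expansion $f^*$ of $y$. For each active $Z$, write $\mathbf P_{Z\cap U}\mathbf Hx_Z=\sum_Kf^*_K$, where $K$ ranges over the components of $U$ inside $Z$ and $f^*_K\in\mathcal V_K$. If $Z\not\subseteq U$, put $f^*_Z=(\mathbf I-\mathbf P_{Z\cap U})\mathbf Hx_Z$. All other terms are zero.

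**Lemma 8.** *If $U$ is admissible, then $|\hat f-f^*|\le288t^4\Delta(U)$.*

**Lemma 9.** *If $U$ is admissible, then so is the next guess $U'$, and*
$$\Delta(U')\le6\sum_{a\in T}e_a(\hat f-f^*).$$

The empty set is admissible, and the terms of $\hat f-f^*$ sum to zero. So (C2) and the two lemmata give, in every round,
$$\Delta(U')\le1728\,t^4\theta\,\Delta(U)\le\tfrac12\Delta(U).$$

**Termination:** Since $T$ is independent, $x$ has bit length polynomial in that of the input. By Cramer's rule, every non-zero distance $\operatorname{dist}(\mathbf Hx_Z,\mathcal V_F)$ lies in $[2^{-\beta},2^\beta]$, where $\beta$ is a fixed polynomial in the input length. Hence $\Delta(U)=0$ after $\lceil2\beta+\log_2N\rceil+1$ rounds.

Lemma 8 then gives $\hat f=f^*$. Each active component is independent by (C3). Therefore $x$ is supported in $U$, each $\hat f_K$ equals $\mathbf Hx_K$, and the output is $x$.

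By (4), every family that is enumerated has size at most a fixed power of $N$. The degree of the running time is therefore absolute. ∎

### C. Proof of Theorem 3

By Condition 1, $\mathbf I-\mathbf{DD}^\dagger$ is injective on $\mathcal U$. Hence
$$(\mathbf I-\mathbf{DD}^\dagger)\mathbf M=(\mathbf I-\mathbf{DD}^\dagger)\mathbf L$$
has row space $\mathcal R$. We can thus compute the projector $\mathbf H$ onto $\mathcal R^\perp$, which depends only on $\mathbf L$.

A set $F$ is dependent for $\mathbf H$ exactly when it supports a non-zero vector of $\mathcal R$. This happens exactly when deleting the columns in $F$ lowers the rank of $\mathbf L$. So Condition 2 gives both hypotheses of Theorem 1.

The rows of $\mathbf D^\dagger\mathbf L$ lie in $\mathcal R$, and so $\mathbf H(\mathbf D^\dagger\mathbf M)^\top=\mathbf H\mathbf S^\top$. Apply Theorem 1 to each row of $\mathbf S$ and take a union bound. If the rows share one random set, no union bound is needed, because Theorem 1 is uniform in the values. Finally, $\mathbf L=\mathbf M-\mathbf{DS}$. ∎

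### D. Proof of Theorem 4

Sample $n'=\lfloor(1-\delta/2)n\rfloor$ columns of $\mathbf M$ without replacement. Call the columns in Condition 3 *clean*. The expected number of clean samples is at least $r+\delta n/2-1$. By Hoeffding's inequality there are at least $r+1$, except with probability $e^{-\Omega(\delta^2n)}$. Fix such a sample. By Condition 1, its clean columns span $\mathcal U$, and each of them lies in the span of the others.

Consider any other sampled column, with coefficient vector $z$. Condition on the remaining sampled columns, and let $\mathcal W\supseteq\mathcal U$ be their span. By Condition 2, the atoms span $\mathbb R^n$ modulo $\mathcal U$. So there are at least $\delta n/2$ atoms that are independent modulo $\mathcal W$.

Given the other entries of $z$, the event $\mathbf Dz\in\mathcal W$ determines the entries on these atoms. Each entry takes any given value with probability at most $1-p$. So the column lies in $\mathcal W$ with probability at most $e^{-p\delta n/2}$.

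Thus, except with probability smaller than any inverse polynomial, $\mathcal U$ is spanned by the sampled columns that lie in the span of the other samples. This identifies $\mathcal U$.

Let $\boldsymbol\Pi$ project onto $\mathcal U^\perp$, and put $\mathbf H=\boldsymbol\Pi\mathbf D$, so that $\boldsymbol\Pi\mathbf M=\mathbf{HS}$. Take $c$ from Theorem 1 with parameters $(\varepsilon/2,\gamma+2)$, and let $c'=c/2$. Every $n-r\ge\delta n$ columns of $\mathbf H$ are independent, so $\mathbf H$ satisfies $\mathrm{EC}(\delta n/2d)$ and hence $\mathrm{EC}(d^{-c})$. Also $p\le d^{-\varepsilon/2}$. Theorem 1 now recovers all $m$ columns of $\mathbf S$, except with probability $n^{-2}$. ∎

## V. Discussion

On random supports, correlation among the atoms of a moderately overcomplete dictionary is no obstacle to exact recovery in polynomial time. Linear independence suffices, up to a factor $n^\varepsilon$ in the sparsity.

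The results are asymptotic and noiseless. The constants deteriorate quickly as $\varepsilon\to0$, and we do not propose Algorithm 1 as a practical method. Three questions remain open:

- Can a constant fraction of errors be corrected for every code of constant rate whose parity-check matrix has full spark?
- Can the restriction $N\le n^{1+c}$ be removed?
- Can Theorem 4 be proved without target-free columns, or with adversarial values?

## Appendix: Proofs of Intermediate Results

### A. Proofs for the Structure Theorem

*Proof of Lemma 5.* Let $\nu=q/128$. Form disjoint sets $R_1,\dots,R_{16}$ by independently placing each index in $R_j$ with probability $\nu$, or in none of them. Let $E$ be the event that their union, which is $(q/8)$-random, is independent.

The union of eight independent $(q/8)$-random sets can be coupled inside a $q$-random set. So $\mathbb P(E)^8\ge1/2$, which gives $\mathbb P(E^c)\le1/8$.

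Let $G(F)$ be the Gram determinant of $\mathbf{AH}_F$, with $G(\emptyset)=1$. Define
$$\Psi(\mathbf A)=\mathbb E\Big[\mathbb 1_E\log\frac{G(R_1\cup\dots\cup R_{16})}{G(R_1)\cdots G(R_{16})}\Big].$$
Fischer's inequality gives $\Psi\le0$. Clearing denominators in $\mathbf H$ does not change the ratio, and makes its numerator at least $1$ on $E$ when $\mathbf A=\mathbf I$. Hadamard's inequality then bounds $-\Psi(\mathbf I)$ by a polynomial in the input length.

Let projectors refer to the current matrix $\mathbf{AH}$. Suppose a unit vector $v$ has $\mathbb E\|\mathbf P_{R_1}v\|^2\ge3/8$. Replacing $\mathbf A$ by $(\mathbf I-\frac12vv^\top)\mathbf A$ multiplies $G(F)$ by $1-\frac34\|\mathbf P_Fv\|^2\ge\frac14$. So $\Psi$ increases by at least
$$-\log4+16\cdot\tfrac34\,\mathbb E\big[\mathbb 1_E\|\mathbf P_{R_1}v\|^2\big]\ge-\log4+12\big(\tfrac38-\tfrac18\big)>1 .$$
Only polynomially many such updates are possible.

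To implement a step, estimate $\mathbb E\mathbf P_{R_1}$ to within $1/64$ in norm from fresh samples. Find an integer vector with $O(\log n)$-bit entries whose Rayleigh quotient for the estimate is within $1/64$ of the maximum. If this quotient is at least $7/16$, update in that direction. Otherwise stop, since then $\|\mathbb E\mathbf P_{R_1}\|<1/2$.

Each update is rational and adds $O(\log n)$ bits to the entries of $\mathbf A$. By Hoeffding's inequality, polynomially many samples make all the estimates accurate with probability at least $1-2^{-N}$. ∎

*Proof of Lemma 6.* Let $\lambda$ be the top eigenvalue of $\sum_F\mathbf P_F$, with unit eigenvector $v$. For a $\nu$-random set $R$, put
$$z=\sum_{F\in\mathcal F}\nu^{-|F|}\,\mathbb 1_{\{F\subseteq R\}}\,\mathbf P_Fv .$$
Then $z\in\mathcal V_R$ and $\mathbb Ez=\lambda v$. Balance gives
$$\mathbb E\|z-\lambda v\|^2\ge\lambda^2\,\mathbb E\operatorname{dist}(v,\mathcal V_R)^2\ge\lambda^2/2 .$$
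On the other hand, each member of $\mathcal F$ meets at most $jh$ members. Hence
$$\mathbb E\|z-\lambda v\|^2=\sum_{F,F'}\big(\nu^{-|F\cap F'|}-1\big)\langle\mathbf P_Fv,\mathbf P_{F'}v\rangle\le jh\nu^{-j}\sum_F\|\mathbf P_Fv\|^2=jh\nu^{-j}\lambda .$$
Comparing the two bounds proves the lemma. ∎

### B. Proofs for the Decoder

*Proof of Lemma 7.* Put $\kappa=N^{-\varepsilon/8}$. Say that $\alpha\in\mathcal C$ is *close* to an index $a$ if $\alpha\sim\mathcal B(a,\rho)$, or if $\|\mathbf P_Q\mathbf P_\alpha\|>\kappa$ for some $Q\in\mathcal Q_a$. By (4) and the trace argument used for (3), each $\alpha$ is close to at most $b+2tb/\kappa^2\le N^{\varepsilon/2}$ indices.

*Condition (C1).* The probability that some $\alpha$ is close to more than $t$ elements of $T$ is at most
$$Nb\,(pN^{\varepsilon/2})^{t+1}\le N^{-\gamma-1}.$$
Outside this event, taking $\alpha$ to be a singleton gives (C1).

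*Condition (C2).* For each $a$, take an orthonormal basis of each $\mathcal V_Q$ with $Q\in\mathcal Q_a$. List all these vectors as $u_{a,k}$, $1\le k\le sb$, padding with zeros. Define
$$\phi_{a,k}(g)=\Big\langle u_{a,k},\sum_{\alpha\text{ close to }a}g_\alpha\Big\rangle .$$
Let $Q\in\mathcal Q_a$. Every $\alpha$ touching $Q$ is close to $a$, and every other $\alpha$ has $\|\mathbf P_Qg_\alpha\|\le\eta\|g_\alpha\|$. Therefore
$$e_a(g)\le\sum_k|\phi_{a,k}(g)|+\eta\sum_{\alpha\text{ close to }a}\|g_\alpha\| . \tag{6}$$
Outside the event above, the last term sums over $a\in T$ to at most $t\eta|g|$.

Fix $k$ and drop it from the notation. Suprema below are over expansions with $\sum_\alpha g_\alpha=0$ and $|g|\le1$. Writing $\xi_a=\mathbb 1_{\{a\in T\}}$, we have
$$\sup_g\sum_{a\in T}|\phi_a(g)|\le pN^{\varepsilon/2}+Y,\qquad Y=\sup_g\Big|\sum_a(\xi_a-p)|\phi_a(g)|\Big| .$$

Let $\sigma_a$ be independent random signs, and let $\Phi$ be convex and increasing. The contraction principle [24, Thm. 4.12] gives, for any bounded set of vectors $z$,
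$$\mathbb E\,\Phi\Big(\tfrac12\sup_z\Big|\sum_a\sigma_a|z_a|\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_z\Big|\sum_a\sigma_az_a\Big|\Big).$$
Symmetrization, followed by this inequality conditionally on $T$, yields
$$\mathbb E\,\Phi(Y)\le\mathbb E\,\Phi\Big(4\sup_g\Big|\sum_a\sigma_a\xi_a\phi_a(g)\Big|\Big). \tag{7}$$

Because the $g_\alpha$ sum to zero, $\phi_a(g)=-\sum_{\alpha\text{ not close to }a}\langle u_a,g_\alpha\rangle$. So the supremum in (7) is at most $\max_{\alpha,v}|X_{\alpha,v}|$, where $v$ ranges over the fixed basis of $\mathcal V_\alpha$ and
$$X_{\alpha,v}=\sum_{a:\ \alpha\text{ not close to }a}\sigma_a\xi_a\langle u_a,v\rangle .$$
The coefficients $\langle u_a,v\rangle$ here are at most $\kappa$ in magnitude. By (4), their squares sum to at most $b$. Since $\cosh z\le1+z^2$ for $|z|\le1$,
$$\mathbb E\,e^{\pm X_{\alpha,v}/\kappa}\le e^{pb/\kappa^2}\le2 .$$

There are at most $2tNb$ pairs $(\alpha,v)$. Taking $\Phi(z)=e^{z/(4\kappa)}$ in (7) gives $\mathbb Ee^{Y/(4\kappa)}\le8tNb$. By Markov's inequality, $Y\le4(\gamma+4)\kappa\log N$ for every $k$, except with probability $N^{-\gamma-1}$.

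The first term of (6) then sums over $a\in T$ to at most
$$sb\big(N^{-\varepsilon/2}+4(\gamma+4)\kappa\log N\big)|g|\le\eta|g|$$
for large $N$. Since $(t+1)\eta\le\theta$, (C2) follows.

*Condition (C3).* Take a maximal family of disjoint dependent sets of size at most $2t$, and let $h$ be its size. The erasure condition gives $(1-q^{2t})^h\ge1/2$, so $h\le q^{-2t}$. The union of the family has at most $b$ elements, and it meets every dependent member of $\mathcal C$. So (C3) holds unless $T$ comes within distance $2t$ of this union, which has probability at most $pb^2$. If every $2t$ columns are independent, (C3) is immediate. ∎

*Proof of Lemma 8.* Let $g=\hat f-f^*$ and $\Delta=\Delta(U)$. Split $|g|=G_1+G_2+G_3$ according to three types of $\alpha$:

1. components of $U$ inside active components;
2. other components of $U$;
3. all remaining members of $\mathcal C$.

The expansion $f^*$ vanishes on type 2 and has mass at most $3t\Delta$ on type 3. Optimality of $\hat f$ and the triangle inequality give
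$$\omega G_2+G_3\le\omega G_1+6t\Delta. \tag{8}$$

Let $K$ be of type 1. It touches no other component of $U$, so
$$\|g_K\|\le\|\mu_K(g)\|+\sum_{\alpha\sim K,\ \alpha\text{ of type 3}}\|g_\alpha\| .$$
An active component $Z$ contains at most $2t$ such sets $K$. Each has $\|\mu_K(g)\|\le e_a(g)$ for any $a\in Z\cap T$. By (5), each $\alpha$ touches at most $2t^2$ sets of type 1. Summing and applying (C2), we get
$$G_1\le3t\big(2t\theta|g|+2t^2G_3\big)=6t^2\theta|g|+\frac{G_3}{2\omega}. \tag{9}$$

Substituting (9) into (8) gives
$$G_2+\frac{G_3}{2\omega}\le6t^2\theta|g|+72t^4\Delta .$$
Using (9) again,
$$|g|\le6t^2\theta|g|+2\Big(G_2+\frac{G_3}{2\omega}\Big)\le18t^2\theta|g|+144t^4\Delta .$$
As $18t^2\theta\le1/2$, the lemma follows. ∎

*Proof of Lemma 9.* Write $e_a=e_a(\hat f-f^*)$. An *old component* means an active component of $T\cup U$.

*Admissibility.* The sets $F_i$ of distinct kept indices are at distance greater than $4\ell_0=8t$. Components of $T$ have at most $t$ elements. So each component of $T\cup U'$ meets at most one kept $F_i$.

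If it meets none, it is a component of $T$. If it meets $F_i$, it lies in $\mathcal B(i,\ell(i)+t)$, and by (C1) it has at most $|F_i|+t\le2t$ elements. Thus $U'$ is admissible.

*Exact readings.* Call $Q$ *closed* if it contains every old component that touches it. Each non-zero term of $f^*$ is indexed by a subset of an old component $Z$, and the terms belonging to $Z$ sum to $\mathbf Hx_Z$. Hence
$$\mu_Q(f^*)=\mathbf Hx_Q\qquad\text{for every closed }Q. \tag{10}$$

Now fix an active component $Z'$ of $T\cup U'$, and an element $a\in Z'\cap T$. If $Z'$ meets a kept $F_i$, take that $i$. Otherwise take a kept $i$ with $\operatorname{dist}(a,i)\le6\ell(i)$, which exists by the pruning rule. In both cases,
$$Z'\subseteq\mathcal B(i,7\ell(i)),\qquad Z'\cap U'=Z'\cap F_i .$$
Every set $Q$ tested by any candidate at $i$ lies in $\mathcal B(a,15\ell_t)$. It therefore satisfies $\|\mu_Q(\hat f)-\mu_Q(f^*)\|\le e_a$.

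*The least score at $i$ is at most $2e_a$.* Consider the $t+1$ shells
$$\mathcal B(i,8\ell_j+1)\setminus\mathcal B(i,\ell_j),\qquad0\le j\le t .$$
Distinct shells are at distance at least $4t$, so an old component meets at most one of them. By (5), some shell $j$ meets no old component.

Let $W$ be the union of the old components contained in $\mathcal B(i,\ell_j)$, and let $F=W\cap T$. By (5) and (C1), $(\ell_j,W,F)$ is a candidate. Since old components are connected and avoid the shell, every $Q$ with $W\subseteq Q\subseteq\mathcal B(i,8\ell_j)$ is closed and has $Q\cap T=F$.

By (10), every tested reading of $\hat f$ is within $e_a$ of $\mathbf Hx_F$. So is the vector $\mathbf P_F\mu_W(\hat f)$. This candidate has score at most $2e_a$.

*The chosen candidate is accurate.* Let $Q$ be the union of $W_i$ and all old components meeting $\mathcal B(i,7\ell(i))$. This set is closed, because old components do not touch each other and those touching $W_i$ are included. It lies in $\mathcal B(i,8\ell(i))$, has at most $4t^2=s$ elements, and contains $Z'\cap T$. So the chosen candidate was tested on $Q$, and (10) gives
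$$\|\mathbf Hx_Q-v_i\|\le e_a+2e_a=3e_a .$$

Write $v_i=\mathbf Hz$ with $z$ supported in $F_i$, and put $w=x_Q-z$. Then $w$ is supported in $Q\cap(T\cup U')$. As $Z'$ is a component of $T\cup U'$, the supports of $w_{Z'}$ and $w-w_{Z'}$ do not touch. Definition D.3 gives
$$\|\mathbf Hw_{Z'}\|\le(1-\eta^2)^{-1/2}\|\mathbf Hw\|\le6e_a .$$

Finally, $w_{Z'}=x_{Z'}-z_{Z'}$ and $\mathbf Hz_{Z'}\in\mathcal V_{Z'\cap U'}$. Hence $\operatorname{dist}(\mathbf Hx_{Z'},\mathcal V_{Z'\cap U'})\le6e_a$. Distinct components $Z'$ use distinct elements $a$, so summing over $Z'$ completes the proof. ∎
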